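# Limits to estimating the similarity of distributions with a common Zipf law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerlach, Font-Clos and Altmann found that, for Zipf distributions of exponent $\gamma>1$, the plug-in estimate of the generalized Jensen-Shannon divergence of order $1/\gamma<\alpha<1+1/\gamma$ has a bias of order $N^{-\alpha+1/\gamma}$. We determine how far any estimator can improve on this scaling. We assume independent tokens and a common rank-frequency law known to the estimator, and we take the worst case over the assignment of symbols to ranks. For every law whose counting function follows a power law within a band of ratio $K$, the error is at least of order $N_{\rm eff}^{-\alpha+1/\gamma}$, where $N_{\rm eff}=N\exp\sqrt{\tfrac12\ln K\ln N}\,/\sqrt{\ln N}$. The exponent therefore cannot be improved for any such law. The bound is attained, up to a constant factor, by staircase laws such as that of random typing on $K$ equiprobable letters. For these laws the effective sample size exceeds $N$ by more than any power of $\ln N$, whereas the gain for unrestricted distributions on a finite alphabet is a single logarithm. If the two distributions differ only by replacement of symbols, the same sharp result holds without the factor $\tfrac12$.

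## I. Introduction

Any comparison of two vocabularies has to be made from finite samples, in which most rare words are missing. The loss is serious when the frequency of the $r$-th most common word follows Zipf's law,
$$z_r\asymp r^{-\gamma},\qquad \gamma>1 .\tag{1}$$
Gerlach, Font-Clos and Altmann [1] studied its effect on a normalized family $\tilde D_\alpha$ of Jensen-Shannon divergences (see also [2]). They obtained a plug-in bias of order $N^{-\alpha+1/\gamma}$ for $1/\gamma<\alpha<\alpha^*=1+1/\gamma$, and of order $1/N$ for $\alpha>\alpha^*$. In their simulations at $\alpha=1$, more refined estimators generally changed only the prefactor. They also observed that English corpora from different years have almost the same rank-frequency curve, although individual words move along it.

That observation suggests a way around the slow decay. If the common curve is known, then so are both entropies, and only the matching of symbols between the two vocabularies has to be learned. Can this knowledge change the exponent? If not, how much is it worth, and for which curves is it worth most?

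The closest results concern finite alphabets. In the bias-dominated regime, optimal estimators of entropies [3–5] and of several divergences [6] do with $N$ tokens what the plug-in estimator does with $N\ln N$. The matching lower bounds choose the frequencies adversarially, so they do not apply to a prescribed law. For power-law tails there are convergence rates for particular entropy estimators [7], and the parametric rate is known to be optimal for entropy when the tail is light enough [8].

In this paper we prove a lower bound for each individual Zipf law, and we show that staircase laws attain it up to a constant when $1/\gamma<\alpha<\alpha^*$. The exponent of Ref. [1] survives, but the largest possible gain in sample size is $\exp\Theta(\sqrt{\ln N})$.

Our methods have three main precedents. Priors with matching moments go back to Ref. [9]. Factors close to $\exp\sqrt{\ln N}$ appeared as losses in early lower bounds [10,11], where Ref. [10] used geometrically spaced frequencies, and were later reduced to a logarithm [3]. Here such a factor is the true answer. Finally, Wu and Yang [12] used interpolation on an arithmetic grid of admissible frequencies to count distinct elements. We interpolate on a geometric grid, in one or two variables.

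## II. Definition

A *law* is a sequence $z_1\ge z_2\ge\dots>0$ with sum one. We write $\nu(x)=\#\{r:z_r\ge x\}$ and $\beta=1/\gamma\in(0,1)$. We call $z$ a *Zipf law of exponent $\gamma$ and spread $K>1$* if, for some $A>0$,
$$A-o\!\left(\frac1{|\ln x|}\right)\le x^{\beta}\nu(x)\le KA+o\!\left(\frac1{|\ln x|}\right),\qquad x\to0. \tag{2}$$
We do not require $K$ to be minimal. Every law satisfying Eq. (1) has some spread, and a law with $z_r\sim Cr^{-\gamma}$ has every spread $K>1$.

Put $b=K^\gamma$. A *staircase* is a Zipf law of spread $K$ whose distinct values differ by factors of at least $b$. Staircases exist for all $\gamma$ and $K$: round $r^{-\gamma}$ up to an integer power of $b$ and normalize.

Let $\mathcal M_2(z)$ be the set of pairs $(\mathbf p,\mathbf q)$ of distributions on a countably infinite alphabet whose nonzero entries, once sorted, both equal $z$. Let $\mathcal M_1(z)\subset\mathcal M_2(z)$ consist of the pairs in which every shared symbol has the same frequency in $\mathbf p$ and $\mathbf q$. This is the toy model of Ref. [1], in which symbols are either kept or replaced.

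With $H_\alpha(\mathbf p)=(\sum_ip_i^\alpha-1)/(1-\alpha)$, the divergence is
$$D_\alpha=H_\alpha\!\left(\tfrac{\mathbf p+\mathbf q}2\right)-\tfrac12H_\alpha(\mathbf p)-\tfrac12H_\alpha(\mathbf q).$$
Dividing by its value for disjoint supports gives $\tilde D_\alpha\in[0,1]$. On $\mathcal M_2(z)$, for $\alpha>\beta$,
$$1-\tilde D_\alpha=\frac1Z\sum_i\phi(p_i,q_i),\qquad \phi(x,y)=\frac{(x+y)^\alpha-x^\alpha-y^\alpha}{2^\alpha-2},\qquad Z=\sum_rz_r^\alpha. \tag{3}$$
The Jensen-Shannon case $\alpha=1$ is defined by continuity.

An estimator $T$ receives $N$ independent tokens from each of $\mathbf p$ and $\mathbf q$, and it may depend on $z$. For $d=1,2$, the best achievable error is
$$R_d(N)=\inf_T\ \sup_{(\mathbf p,\mathbf q)\in\mathcal M_d(z)}\left(\mathbb E\,[T-\tilde D_\alpha(\mathbf p,\mathbf q)]^2\right)^{1/2}.$$
We will express it through the effective sample size
$$N_d=\frac{N}{\sqrt{\ln N}}\,\exp\sqrt{\frac{\ln K\,\ln N}{d}} .\tag{4}$$

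## III. Interpretation

The following heuristic explains Eq. (4). It is not used in the proofs.

A sample contains about $M=N^\beta$ different symbols. The plug-in bias comes from those whose expected count $Np_i$ is of order one or less. If we remove the bias of all symbols with expected count above $\varepsilon$, the error falls to $(N/\varepsilon)^{-\alpha+\beta}$.

For a staircase, the bias has to be cancelled only at the expected counts $\varepsilon,\varepsilon b,\dots,\varepsilon b^m$. A polynomial of degree about $m$ does this. Its unbiased estimator takes values of size roughly
$$U=m!\,\varepsilon^{-m}b^{-m^2/2}.$$
The resulting fluctuations $U\sqrt M$ must stay below the bias, which is roughly $M$ in the same units.

In $\mathcal M_1$ a shared symbol has one unknown frequency. In $\mathcal M_2$ it has two, and $U$ is replaced by $U^2$. Minimizing $\varepsilon$ subject to $U^d\approx\sqrt M$ gives
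$$m\approx\sqrt{\frac{\ln M}{d\ln b}},\qquad \varepsilon\approx mb^{-m},$$
so that $N/\varepsilon\approx N_d$.

Conversely, Eq. (2) forces every frequency interval of ratio slightly above $b$ to contain many symbols. Every law of spread $K$ thus contains a distorted staircase, and should be at least as hard as one.

## IV. Finite-size estimation

### A. Lower bound

**Theorem 1.** *Let $z$ be any Zipf law of exponent $\gamma>1$ and spread $K>1$. Let $1/\gamma<\alpha<2$ and $d\in\{1,2\}$. There is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_T\ \sup_{\mathcal M_d(z)}\ \mathbb P\left(|T-\tilde D_\alpha|\ge c\,N_d^{-\alpha+1/\gamma}\right)\ge\frac12 .$$
*In particular, $R_d(N)\ge c'N_d^{-\alpha+1/\gamma}$ for some $c'>0$ and all large $N$.*

The proof is in Appendix B. Since $N_d=N^{1+o(1)}$, an estimator can improve the exponent of the worst-case bias only by moving the error into its fluctuations.

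The obstruction is not specific to entropies. On $\mathcal M_1(z)$, the quantity $\tilde D_1$ equals the total frequency of the replaced symbols. So do the total variation distance and $1-\sum_i\sqrt{p_iq_i}$, and the case $\alpha=d=1$ applies to them too.

### B. Matching upper bound

**Theorem 2.** *Let $\gamma>1$, $K>1$, $1/\gamma<\alpha<\alpha^*$ and $d\in\{1,2\}$. Suppose that $\nu(x)\le Bx^{-1/\gamma}$ for all $x>0$, and that the distinct values of $z$ in $[N^{-2},1]$ differ by factors of at least $K^\gamma$. If $N\ge N_0$, then*
$$R_d(N)\le C\,N_d^{-\alpha+1/\gamma}.$$
*The constants $C$ and $N_0$ depend only on $\alpha,\gamma,K$ and $B$.*

The estimator is explicit and is given in Appendix C. For every staircase, the two theorems yield
$$R_d(N)\asymp N_d^{-\alpha+1/\gamma},\qquad 1/\gamma<\alpha<\alpha^* .\tag{5}$$
Up to constants, staircases are therefore the easiest laws of a given exponent and spread.

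Above the critical order, no such gain is possible on $\mathcal M_2$.

**Proposition 3.** *Let $\alpha^*<\alpha\le2$. Every Zipf law has $R_2(N)\ge c/N$ for large $N$, and every staircase has $R_2(N)\asymp1/N$.*

The proof is in Appendix D. Table I collects the results.

| Order | Class | Plug-in bias [1] | Optimal error |
|---|---|---|---|
| $1/\gamma<\alpha<\alpha^*$ | $\mathcal M_1$ | $N^{-\alpha+1/\gamma}$ | $N_1^{-\alpha+1/\gamma}$ |
| $1/\gamma<\alpha<\alpha^*$ | $\mathcal M_2$ | $N^{-\alpha+1/\gamma}$ | $N_2^{-\alpha+1/\gamma}$ |
| $\alpha^*<\alpha\le2$ | $\mathcal M_2$ | $N^{-1}$ | $N^{-1}$ |

*Table I. Up to constants, the last column is a lower bound on $R_d(N)$ for every Zipf law of spread $K$, and it is attained by staircases.*

## V. Application to model vocabularies

In this section $1/\gamma<\alpha<\alpha^*$. The proofs are in Appendix D.

*Asymptotically exact power laws.* When the steps of the curve fade away, the gain is smaller than for any staircase. No stronger bound holds for all such laws.

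**Corollary 4.** *If $z_r\sim Cr^{-\gamma}$, then*
$$R_2(N)\ge R_1(N)\ge N^{-\alpha+1/\gamma}e^{-o(\sqrt{\ln N})}.\tag{6}$$
*Conversely, for every positive sequence $\delta_N\to0$ there is a law with $z_r\sim Cr^{-\gamma}$ such that $R_2(N)\le N^{-\alpha+1/\gamma}e^{-\delta_N\sqrt{\ln N}}$ for all large $N$.*

*Random typing.* In the classical model [13,14], letters with positive probabilities $\pi_1,\dots,\pi_k$, $k\ge2$, and a space with probability $\pi_0>0$ are typed independently. The word $i_1\dots i_n$, $n\ge0$, has probability $\pi_0\pi_{i_1}\cdots\pi_{i_n}$. Let $z$ be the sorted list of these numbers. Its exponent is given by $\sum_{i\ge1}\pi_i^{1/\gamma}=1$. We borrow only this law from the model, so the label of a symbol says nothing about its frequency.

**Corollary 5.** *If $\ln\pi_1,\dots,\ln\pi_k$ generate a discrete group $\mathbb Z\ln b$, with $b>1$, then Eq. (5) holds with $K=b^{1/\gamma}$. For equiprobable letters, $K=k$. If the group is not discrete, then Eq. (6) holds.*

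The optimal error thus depends on whether the logarithms of the letter probabilities are commensurable.

## VI. Conclusions

For $1/\gamma<\alpha<\alpha^*$, the exponent found in Ref. [1] limits every estimator on every Zipf law, even when the law is known and symbols are merely replaced. The largest possible improvement among laws of spread $K$ is the substitution of $N_d$ for $N$. It is governed by the fine structure of the rank-frequency curve, which the exponent $\gamma$ does not record.

These statements are asymptotic. They concern independent tokens and the worst pair with a given law, rather than the special case $\mathbf p=\mathbf q$. The estimator of Theorem 2 needs known, separated frequencies, so it marks the limit of what is possible and is not a recommendation for natural corpora. The lower bound remains valid when the law is unknown. We have not determined the exact order of $R_d$ for laws other than staircases, nor at $\alpha=\alpha^*$.

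## Appendix A: Preliminaries

**Poisson sampling.** In the proofs of Theorems 1 and 2, and of the upper bound in Proposition 3, each sample has a Poisson length of mean $N$. The counts are then independent Poisson variables with means $Np_i$ and $Nq_i$.

Except with probability $e^{-cN}$, a sample of length $N$ can be extracted from a Poisson sample of mean $2N$, and a Poisson sample of mean $N/2$ from a sample of length $N$. Estimates can be truncated to $[0,1]$, and doubling $N$ changes $N_d$ by a bounded factor. The bounds therefore transfer to samples of fixed length.

**Scales.** Put
$$\lambda_r=Nz_r,\qquad M=N^\beta,\qquad m=\left\lceil\sqrt{\frac{\ln M}{d\ln b}}\right\rceil,\qquad \varepsilon=\kappa\,m\,b^{-m}.$$
The constant $\kappa$ is small in Appendix B and large in Appendix C. Within the estimates of those appendices, the constants $c$, $C$ and $O(\cdot)$ do not depend on $\kappa$, although the meaning of "$N$ large" may. We have
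$$M\le b^{dm^2}\le Me^{O(m)},\qquad e^{O(m)}=M^{o(1)}.$$
Since $\ln b\ln M=\ln K\ln N$, we also have $N/\varepsilon\asymp N_d$ for fixed $\kappa$.

By Eq. (3) and homogeneity, estimating $\tilde D_\alpha$ to accuracy of order $N_d^{-\alpha+\beta}$ is the same as estimating
$$\Phi=\sum_i\phi(Np_i,Nq_i)=N^\alpha Z\,(1-\tilde D_\alpha)$$
to accuracy of order $M\varepsilon^{\alpha-\beta}=M^{1-o(1)}$.

**Tail sums.** Summing $\nu(x)\le Bx^{-\beta}$ over dyadic intervals gives, for $t>0$,
$$\sum_{\lambda_r\le t}\lambda_r^s\le CMt^{s-\beta}\quad(s>\beta),\qquad \sum_{\lambda_r\ge t}\lambda_r^s\le CMt^{s-\beta}\quad(0\le s<\beta).\tag{A1}$$
Taking $s=1$ and $t=\lambda_1$ gives $1\le Cz_1^{1-\beta}$. Hence $Z\ge z_1^\alpha$ is bounded below in terms of $\alpha,\gamma$ and $B$.

**The kernel.** For $0<\alpha<2$ there is $c_\alpha>0$ such that
$$\phi(x,y)=c_\alpha\int_0^\infty(1-e^{-tx})(1-e^{-ty})\,t^{-1-\alpha}\,dt .$$
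This standard representation holds because both sides vanish on the axes and have mixed derivative proportional to $(x+y)^{\alpha-2}$. It shows that $\phi$ is nonnegative and increasing in each variable. Since $\phi(x,x)=x^\alpha$, the Cauchy-Schwarz and Hölder inequalities give
$$\phi(x,y)\le(xy)^{\alpha/2},\qquad \phi(x,y)\le Cx^\sigma y^\tau\quad(\sigma,\tau\in(0,1),\ \sigma+\tau=\alpha).\tag{A2}$$

## Appendix B: Proof of Theorem 1

Start from two copies of $z$ with disjoint supports. We select *candidate pairs* $a=(r,r')$, each made of a rank $r$ of $\mathbf p$ and a rank $r'$ of $\mathbf q$, with no rank used twice on the same side. Each candidate pair is then merged into a single symbol at random. Merging preserves the rank-frequency law of both distributions exactly.

### 1. A comparison lemma

**Lemma 6.** *For $a$ in a finite set, let $\Xi_a$ be a discrete random variable and let $\xi_a$ be Bernoulli with mean $(1+\theta h_a)/2$, where $|h_a|\le1/2$. Assume that all these variables are independent and that the laws of the $\Xi_a$ do not depend on $\theta$. For $u$ in a countable set $\mathcal U$, put*
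$$S_u=\sum_a\xi_a\mathbf 1\{\Xi_a=u\},$$
$$F_u=\sum_a\mathbb P(\Xi_a=u),\qquad \mu_u=\sum_ah_a\mathbb P(\Xi_a=u),\qquad v_u=\sum_a|h_a|\,\mathbb P(\Xi_a=u),$$
*and assume $F_u>0$. The total variation distance between the laws of $((\Xi_a),(S_u))$ at $\theta=1$ and $\theta=-1$ is at most*
$$C\sum_{u\in\mathcal U}\frac{|\mu_u|+\sqrt{v_u}}{\sqrt{F_u}} .\tag{B1}$$

*Proof.* Let $Q$ be the law of a sum of $n$ independent Bernoulli variables with means in $[1/4,3/4]$, and put $\nabla Q(k)=Q(k-1)-Q(k)$. The law $Q$ is unimodal, and Fourier inversion gives $\max Q\le C/\sqrt{n+1}$. Hence $\|\nabla Q\|_1\le C/\sqrt{n+1}$. Splitting the sum into two halves gives $\|\nabla^2Q\|_1\le C/(n+1)$.

Condition on all the $\Xi_a$. The $S_u$ are then independent. Fix $u$, and let $\mathcal A=\{a:\Xi_a=u\}$ and $n=|\mathcal A|$. Let $Q$ be the law of $S_u$, and let $Q^a$ be its law with $\xi_a$ omitted. Then
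$$Q=Q^a+(\mathbb E\xi_a)\nabla Q^a,\qquad \partial_\theta Q=\tfrac12\sum_{a\in\mathcal A}h_a\nabla Q^a .$$
Substituting the first identity into the second gives
$$\|\partial_\theta Q\|_1\le C\,\frac{|\sum_{\mathcal A}h_a|}{\sqrt{n+1}}+C\,\frac{\sum_{\mathcal A}|h_a|}{n+1}.$$

We now average over the $\Xi_a$. We have
$$\mathbb E\frac1{n+1}=\int_0^1\mathbb E\,t^n\,dt\le\int_0^1e^{-F_u(1-t)}dt\le\frac1{F_u},\qquad \mathbb E\Big(\sum_{\mathcal A}h_a\Big)^2\le\mu_u^2+v_u .$$
By Cauchy-Schwarz, the first fraction has mean at most $(|\mu_u|+\sqrt{v_u})/\sqrt{F_u}$. Conditioning on $a\in\mathcal A$ stochastically increases $n$, so the second has mean at most $v_u/F_u\le\sqrt{v_u/F_u}$. Integrating over $\theta\in[-1,1]$ and summing over $u$ proves the lemma. ∎

### 2. Windows and weights

Let $0<t\le m^2$ and $m^{-2}\le\eta\le1$. Since $b^\beta=K$ and $m^2=O(\ln N)$, Eq. (2) gives
$$\#\{r:t\le\lambda_r<b(1+\eta)t\}\ge Mt^{-\beta}\left[A-A(1+\eta)^{-\beta}-o\!\left(\tfrac1{\ln N}\right)\right]\ge c\,\eta Mt^{-\beta}.\tag{B2}$$
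These ranks are consecutive, so the same bound, with a smaller $c$, holds for the even ranks and for the odd ranks separately.

Let $G\ge1$ be a constant, to be fixed below. Define $t_1=\varepsilon$, $t_{j+1}=b(1+j^{-2})^2t_j$, and the windows
$$I_0=\left[\frac{\varepsilon}{2bG},\frac\varepsilon G\right),\qquad I_j=\big[t_j,\ b(1+j^{-2})t_j\big)\quad(1\le j\le m).$$
Every point of $I_j$ is at most $C\varepsilon b^j$, and $\varepsilon b^j\le C\kappa(j+1)$. For small $\kappa$, all windows therefore lie in $[0,m]$. Put $W=M\varepsilon^{-\beta}$. By Eq. (B2) and $b>K$, at least $cWb^{-j}$ even ranks have $\lambda_r\in I_j$.

Given points $x_j\in I_j$, define $w_0=1$ and
$$w_j=-\left(\frac{x_0}{x_j}\right)^{2/d}\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{1-x_0/x_i}{1-x_j/x_i}\qquad(1\le j\le m).$$
The numerators in the product lie in $(0,1)$. The gaps between windows bound each factor with $|i-j|=1$ by $Cj^2$. For $|i-j|\ge2$, the points $x_i$ and $x_j$ differ by a factor of at least $b^{|i-j|-1}$. Consequently
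$$|w_j|\le\left(\frac{x_0}{x_j}\right)^{2/d}\omega_j,\qquad \omega_j=Cj^4b^{-(j-1)(j-2)/2}.\tag{B3}$$

For smooth $g$, the sum $\sum_jw_jx_j^{2/d}g(x_j)$ equals $x_0^{2/d}$ times the error at $x_0$ of Lagrange interpolation of $g$ at $x_1,\dots,x_m$. Moreover, $x_0\le1$ and
$$x_1\cdots x_m\le(C\varepsilon)^mb^{m(m+1)/2}\le(C\kappa m)^mb^{-m^2/2}.$$
The interpolation remainder formula therefore gives
$$\Big|\sum_{j=0}^mw_jx_j^{2/d}g(x_j)\Big|\le(C\kappa)^mM^{-1/(2d)}\max_{[0,m]}|g^{(m)}| .\tag{B4}$$

For $d=1$, let $J=\{(j,j):0\le j\le m\}$ and $w_{jj}=w_j$. For $d=2$, let $J=\{0,\dots,m\}^2$ and $w_{ij}=w_iw_j$. By Eq. (B3),
$$\sum_{j\ge1}|w_j|(x_j/x_0)^{\alpha/d}\le CG^{-(2-\alpha)/d}.$$
Fix $G$ so that this is at most $1/5$. Separating the term $(0,0)$ and using Eq. (A2), we obtain
$$\sum_{(i,j)\in J}w_{ij}\,\phi(x_i,x_j)\ge\left[2-(6/5)^d\right]x_0^\alpha\ge\tfrac12x_0^\alpha .\tag{B5}$$

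### 3. The two priors

Let $L=\lceil M^{2/3}\rceil$. For $(i,j)\in J$, put
$$n_{ij}=\lfloor c_0Wb^{-i-j}/L\rfloor=M^{1/3+o(1)}.$$
If $c_0$ is small, window $I_j$ contains $L$ disjoint runs of consecutive even ranks, each of length $\sum_{i:(i,j)\in J}n_{ij}$. Group the runs into $L$ blocks, with one run from each window in every block. Within a block, let $x_j$ be the largest $\lambda_r$ in run $j$, and define the weights from these points.

In each block, form $n_{ij}$ candidate pairs $(r,r')$ with $r$ in run $i$ and $r'$ in run $j$. Since $n_{ij}=n_{ji}$, this can be done using each rank of the block once on each side. For $d=1$, take $r'=r$. Give each such pair the value
$$h_a=\frac{c_1Ww_{ij}}{Ln_{ij}} .$$
By Eq. (B3), a small constant $c_1$ ensures $|h_a|\le1/2$.

Let $\chi$ be a Lipschitz function on $[\varepsilon/(2bG),m]^2$. Replacing each $\lambda_r$ by the representative of its run gives
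$$\sum_ah_a\,\chi(\lambda_r,\lambda_{r'})=c_1W\Big\langle\sum_Jw_{ij}\,\chi(x_i,x_j)\Big\rangle+O(M^{2/5}\operatorname{Lip}\chi),\tag{B6}$$
where the brackets average over blocks. The error bound holds because each run contains $M^{1/3+o(1)}$ ranks, and the ranges of $\lambda_r$ over all the runs have total length at most $m$.

We also add *background* pairs $(r,r)$, with $h_a=0$, for all odd ranks with $1\le\lambda_r<2bm^2$.

Under the prior $\theta=\pm1$, the candidate pairs are merged independently with probabilities $(1+\theta h_a)/2$. All other ranks belong to unshared symbols. The resulting pair of distributions always lies in $\mathcal M_d(z)$.

It remains to choose labels. Let $r_0$ be the largest rank that occurs in a candidate pair. Symbols with ranks at most $r_0$ receive distinct, uniformly random labels from $\{1,\dots,2r_0\}$. The other symbols receive fixed labels outside this set.

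### 4. The priors are indistinguishable

Generate an independent Poisson count for each rank on each side before merging. Let $\Xi_a$ be the two counts of pair $a$, and let $\xi_a$ indicate that it is merged. For $k,l\ge1$, the number of symbols observed $k$ times in the first sample and $l$ times in the second is then $S_{kl}$, in the notation of Lemma 6.

The counts of all ranks, together with the $S_{kl}$, determine the multiset of count pairs of the observed, randomly labeled symbols. The labeled data can therefore be simulated from them without knowing $\theta$. Counts outside the candidate pairs are independent of everything else. It thus suffices to show that the sum (B1), taken over $u=(k,l)$ with $k,l\ge1$, tends to zero.

Write $n=k+l$ and $f_k(x)=e^{-x}x^k/k!$. Put $t=\min(n,m^2)$. By Eq. (B2), the background pairs with $\lambda_r\in[t,2bt)$ give
$$F_{kl}\ge cMt^{-\beta}e^{-4bt}\frac{t^n}{k!\,l!}\ge M\frac{(c_2t)^n}{k!\,l!},\tag{B7}$$
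with a constant $c_2\le1$. Set $\Theta=4/c_2$.

*Terms with $n\le m^2$.* Since $k!\,l!\le n^n$, we have $F_{kl}\ge M(4/\Theta)^n$. Next,
$$\sum_{k,l\ge1}\Theta^{k+l}v_{kl}\le\Theta^2\sum_a|h_a|\,\lambda_r\lambda_{r'}\,e^{\Theta(\lambda_r+\lambda_{r'})}\le CW\varepsilon^2 .$$
The last step uses $\lambda_r\le C\varepsilon b^j\le C(j+1)$ on $I_j$, together with the Gaussian decay in Eq. (B3). Hence
$$\sqrt{v_{kl}/F_{kl}}\le C\varepsilon^{1-\beta/2}\,2^{-n}.$$

To bound $\mu_{kl}$, note that $f_k(x)$ is the coefficient of $\zeta^k$ in $e^{x(\zeta-1)}$. Cauchy's estimate on $|\zeta|=\Theta$ gives
$$|f_k^{(j)}(x)|\le C^m\Theta^{-k}\qquad(0\le x\le m,\ 0\le j\le m).$$
For $d=1$, apply Eq. (B4) to $g=f_{k-1}f_{l-1}/(kl)$, for which $x^2g=f_kf_l$. For $d=2$, the sum over $J$ factorizes, and we apply Eq. (B4) to $g=f_{k-1}/k$ and to $g=f_{l-1}/l$. In both cases Eq. (B6) yields
$$|\mu_{kl}|\le\Theta^{-n}\left[W(C\kappa)^{dm}M^{-1/2}+C^mM^{2/5}\right].$$
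For large $N$ we have $W\le Mb^m$. We can therefore fix $\kappa$ so small that the bracket is $o(\sqrt M)$. Then $|\mu_{kl}|/\sqrt{F_{kl}}\le o(1)\,2^{-n}$, uniformly in $k$ and $l$. The terms with $n\le m^2$ thus sum to $o(1)$.

*Terms with $n>m^2$.* We have $\sum_a|h_a|\le CW$, and pairs with $h_a\ne0$ have both means at most $m$. Therefore
$$v_{kl}\le CW\frac{m^n}{k!\,l!},\qquad |\mu_{kl}|\le v_{kl}\le\sqrt{CWv_{kl}} .$$
By Eq. (B7) and $W=e^{O(m^2)}$, these terms sum to at most
$$e^{O(m^2)}\sum_{n>m^2}n\,(c_2m)^{-n/2}=o(1).$$

The total variation distance between the two laws of the data therefore tends to zero.

### 5. The priors are separated

We have $\Phi=\sum_a\xi_a\phi(\lambda_r,\lambda_{r'})$. Homogeneity and monotonicity give $0\le x\,\partial_x\phi\le\alpha\phi$, so $\phi$ has Lipschitz constant $M^{o(1)}$ on the square used in Eq. (B6). By Eqs. (B5) and (B6),
$$\Gamma:=\mathbb E_{+}\Phi-\mathbb E_{-}\Phi\ge cW\varepsilon^\alpha=cM\varepsilon^{\alpha-\beta}.$$

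There are $O(W)$ candidate pairs, and each contributes at most $(2bm^2)^\alpha$ to $\Phi$. Under either prior, the variance of $\Phi$ is thus at most $M^{1+o(1)}=o(\Gamma^2)$. Hence $\Phi$ lies within $\Gamma/6$ of its mean with probability $1-o(1)$.

On that event, an estimate with error below $\Gamma/3$ identifies $\theta$ by comparison with the midpoint of the two means. By the previous subsection, the two error probabilities of any test for $\theta$ sum to at least $1-o(1)$. Under one of the priors, the estimation error is therefore at least $\Gamma/3$ with probability $1/2-o(1)$. ∎

## Appendix C: Proof of Theorem 2

Choose $\tau$ with $\max(0,\alpha-1)<\tau<\beta$, which is possible because $\alpha<\alpha^*$. Put $\sigma=\alpha-\tau\in(0,1)$.

Call the distinct values of $\lambda_r$ *levels*. For large $N$ we have $1/N<\varepsilon<b^{-1/2}$, so the levels in $[\varepsilon,\infty)$ differ by factors of at least $b$. Throughout, $X$ and $Y$ are the counts of one symbol, and $x$ and $y$ are their means. A symbol with $xy=0$ contributes nothing to $\Phi$ or to the estimator below, so we assume that $x$ and $y$ are levels.

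### 1. Rounded plug-in estimator

For an integer $n\ge0$, let $[n]$ be the level $\lambda$ with $b^{-1/2}<n/\lambda<b^{1/2}$ if there is one, and let $[n]=n$ otherwise. Such a level is unique. We have $[n]\le\sqrt b\,n$. For $x\ge1$, the Chernoff bound gives $\mathbb P([X]\ne x)\le2e^{-cx}$.

Put
$$\Delta=\phi(x,y)-\phi([X],[Y]),\qquad \rho(x,y)=\mathbb E\Delta .$$
The function $\rho$ is symmetric. Equation (A2) and Jensen's inequality give
$$|\rho(x,y)|\le Cx^\sigma y^\tau .\tag{C1}$$
For $x\le y$ we also have
$$\mathbb V\Delta\le Cy\quad(y\le1),\qquad \mathbb E\Delta^2\le Cy^{2\tau}\quad(y\ge1).\tag{C2}$$
The first bound follows from $\phi([X],[Y])\le CXY$. The second follows directly from Eq. (A2) when $x\le1$. When $x\ge1$, we use
$$\mathbb E\Delta^2\le\mathbb P(\Delta\ne0)^{1/2}(\mathbb E\Delta^4)^{1/2}\le Ce^{-cx}x^{2\sigma}y^{2\tau}\le Cy^{2\tau}.$$

When summing over symbols, we charge each symbol to the rank of its larger mean. Each rank is charged at most twice. By Eqs. (A1) and (C2), and since $\lambda_r\le N$,
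$$\mathbb V\sum_i\phi([X_i],[Y_i])\le CMN^\tau=CM^{1+\tau/\beta}.\tag{C3}$$
As $\tau<\beta$, this is $o(M^2\varepsilon^{2(\alpha-\beta)})$.

### 2. Unbiased indicators of the levels

Let $\Lambda=\varepsilon^{-(\alpha-\beta)/(\beta-\tau)}$, and let $\mathcal L$ be the set of levels in $[\varepsilon,\Lambda]$. For $\kappa\ge1$ we have $\varepsilon\ge b^{-m}$, so $\Lambda=e^{O(m)}$ and $|\mathcal L|=O(m)$.

For $\lambda\in\mathcal L$, put $k=\lceil\lambda\rceil$ and
$$\ell_\lambda(x)=\left(\frac x\lambda\right)^ke^{\lambda-x}\prod_{\mu\ne\lambda}\frac{1-x/\mu}{1-\lambda/\mu},$$
where $\mu$ runs over the finitely many levels in $[\varepsilon,\infty)$. On these levels, $\ell_\lambda(x)=\mathbf 1\{x=\lambda\}$. Separation of the levels gives
$$\Pi:=\prod_{\mu\ne\lambda}|1-\lambda/\mu|\ge c\prod_{\mu<\lambda}\frac\lambda\mu\ge c .$$
Since $\lambda^{1-k}e^\lambda$ is bounded, it follows that
$$|\ell_\lambda(x)|\le Cx/\lambda\qquad(0<x<\varepsilon).\tag{C4}$$

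Let $u_\lambda(n)$ be $n!$ times the coefficient of $x^n$ in the polynomial $e^x\ell_\lambda(x)$. Then $u_\lambda(0)=0$ and $\mathbb Eu_\lambda(X)=\ell_\lambda(x)$.

**Lemma 7.** *For fixed $\kappa\ge4\sqrt b$ and large $N$,*
$$U:=\max_{\lambda\in\mathcal L,\ n\ge0}|u_\lambda(n)|\le(C/\kappa)^{m/2}M^{1/(2d)} .$$

*Proof.* Let $s_n$ be the $n$-th elementary symmetric function of the numbers $1/\mu$, $\mu\ne\lambda$. The function $u_\lambda$ vanishes below $k$, and
$$|u_\lambda(k+n)|=(k+n)!\,\lambda^{-k}e^\lambda\,s_n/\Pi .$$
By Stirling's formula, $k!\,\lambda^{-k}e^\lambda\le C(\sqrt k+1/\lambda)=e^{O(m)}$. Also,
$$(k+n)!/k!\le(\lambda+1+n)^n\le(2\lambda)^n+(2n+2)^n.$$

For the first of these two terms,
$$(2\lambda)^ns_n\le\prod_{\mu\ne\lambda}(1+2\lambda/\mu)\le C\,3^{|\mathcal L|}\,\Pi=e^{O(m)}\Pi .$$

For the second, we use Euler's identity. It says that the $n$-th elementary symmetric function of $1,b^{-1},b^{-2},\dots$ equals $b^{-n(n-1)/2}\prod_{i=1}^n(1-b^{-i})^{-1}$. Hence $s_n\le C\varepsilon^{-n}b^{-n(n-1)/2}$, and
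$$(2n+2)^ns_n\le Cb^{m^2/2}\left(\frac{(2n+2)\sqrt b}{\kappa m}\right)^nb^{-(n-m)^2/2}.$$
If $|n-m|\le m/2$, the last two factors have product at most $(4\sqrt b/\kappa)^{m/2}$. Otherwise $|n-m|\ge(n+m)/5$, and their product is at most $e^{-cm^2}$ for large $m$. The lemma follows from $\Pi\ge c$ and $b^{m^2/2}\le M^{1/(2d)}e^{O(m)}$. ∎

### 3. The corrected estimator

We estimate $\Phi$ by
$$\hat\Phi=\sum_i\big\{\phi([X_i],[Y_i])+\psi_d(X_i,Y_i)\big\},$$
where
$$\psi_1(X,Y)=\sum_{\lambda\in\mathcal L}\rho(\lambda,\lambda)\,u_\lambda(X)\,\frac{\mathbf 1\{Y\ge1\}}{1-e^{-\lambda}},\qquad \psi_2(X,Y)=\sum_{\lambda,\mu\in\mathcal L}\rho(\lambda,\mu)\,u_\lambda(X)\,u_\mu(Y).$$
Only symbols seen in both samples contribute.

*Fluctuations.* We have $|\psi_d|\le e^{O(m)}U^d\,\mathbf 1\{X\ge1\}$. Equation (A1) gives $\sum_i\mathbb P(X_i\ge1)\le CM$. By Lemma 7,
$$\mathbb V\sum_i\psi_d(X_i,Y_i)\le(C/\kappa)^{dm}M^2 .$$
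Fix $\kappa$ so large that this is at most $b^{-2m}M^2$, which is at most $M^2\varepsilon^{2(\alpha-\beta)}$. Together with Eq. (C3), this gives $\mathbb V\hat\Phi\le CM^2\varepsilon^{2(\alpha-\beta)}$.

*Bias for $d=2$.* The bias of one symbol is
$$\sum_{\lambda,\mu\in\mathcal L}\rho(\lambda,\mu)\,\ell_\lambda(x)\,\ell_\mu(y)-\rho(x,y).$$
It is symmetric, so we assume $x\le y$. For $s\in\{\sigma,\tau\}$ and any level $x$,
$$\sum_{\lambda\in\mathcal L}\lambda^s|\ell_\lambda(x)|\le Cx^s .$$
For $x\ge\varepsilon$ this is the interpolation property. For $x<\varepsilon$, Eq. (C4) bounds the sum by $Cx\varepsilon^{s-1}\le Cx^s$. By Eq. (C1), the bias is therefore always at most $Cx^\sigma y^\tau$ in absolute value.

We split the symbols into four groups and sum over each with Eq. (A1).

1. If $\varepsilon\le x\le y\le\Lambda$, the bias is zero.
2. If $y>\Lambda$, the correction has mean zero, and $|\rho|\le Cy^\tau$ by Eq. (C2). The total is at most $CM\Lambda^{\tau-\beta}=CM\varepsilon^{\alpha-\beta}$.
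3. If $x<\varepsilon\le y\le\Lambda$, the total is at most $C\varepsilon^\sigma\sum_{\lambda_r\ge\varepsilon}\lambda_r^\tau\le CM\varepsilon^{\alpha-\beta}$.
4. If $y<\varepsilon$, the total is at most $C\sum_{\lambda_r<\varepsilon}\lambda_r^\alpha\le CM\varepsilon^{\alpha-\beta}$.

*Bias for $d=1$.* Now $x=y$. Groups 1 and 2 are treated as above, and group 3 is empty. For $x<\varepsilon$, Eqs. (C1), (C2) and (C4) give
$$|\mathbb E\psi_1|\le Cx^2\Big(\sum_{\lambda\in\mathcal L,\,\lambda\le1}\lambda^{\alpha-2}+\sum_{\lambda\in\mathcal L,\,\lambda>1}\lambda^{\tau-1}\Big)\le Cx^2\varepsilon^{\alpha-2}\le Cx^\alpha ,$$
so the bound for group 4 also holds.

In both cases $\hat\Phi$ has root-mean-square error $O(M\varepsilon^{\alpha-\beta})$. The required estimator is $1-\hat\Phi/(N^\alpha Z)$, truncated to $[0,1]$. All constants depend only on $\alpha,\gamma,K$ and $B$. ∎

## Appendix D: Remaining proofs

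*Proof of Proposition 3.* By Eq. (2), for large $N$ there is a rank $r$ with $1/(4b)\le Nz_r<1/2$. Take a pair with disjoint supports. Obtain a second pair by relabeling the rank-$r$ symbol of $\mathbf p$ as the top symbol of $\mathbf q$. The two laws of the data are at total variation distance at most $Nz_r<1/2$. The two values of $\tilde D_\alpha$ differ by $\phi(z_r,z_1)/Z\ge c/N$. Hence $R_2\ge c/N$.

For the upper bound, use the rounded plug-in estimator without correction. For $1<\alpha\le2$,
$$(x+y)^\alpha-x^\alpha-y^\alpha=\alpha\int_0^x\left[(t+y)^{\alpha-1}-t^{\alpha-1}\right]dt\le\alpha xy^{\alpha-1}.$$
The proofs of Eqs. (C1) and (C2) therefore apply with $\sigma=1$ and $\tau=\alpha-1$. Now $\tau>\beta$, so $\sum_r\lambda_r^\tau\le CN^\tau$ and $M\le N^\tau$. The bias and the standard deviation of the estimate of $\Phi$ are thus $O(N^{\alpha-1})$. Dividing by $N^\alpha Z$ gives $O(1/N)$. ∎

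*Proof of Corollary 4.* Theorem 1 applies with every $K>1$, which gives Eq. (6).

For the converse, put $b_k=2^{1/k}$. By Theorem 2, there are integers $n_1<n_2<\cdots$ with the following property. If $N\ge n_k$, if $\nu(x)\le2x^{-\beta}$ for all $x$, and if the distinct values of $z$ in $[N^{-2},1]$ differ by factors of at least $b_k$, then
$$R_2(N)\le N^{-\alpha+\beta}e^{-\delta_N\sqrt{\ln N}}.$$

Build a decreasing grid that starts at $1$. For $k=1,2,\dots$ in turn, divide repeatedly by $b_k$ until the grid has fallen below $n_{k+1}^{-2}$. Round each $r^{-\gamma}$ up to the grid, and divide by the total, which is at least one.

The ratios of consecutive grid points tend to one, so $z_r\sim Cr^{-\gamma}$. They never exceed two, so $\nu(x)\le2x^{-\beta}$. For $n_k\le N<n_{k+1}$, the values in $[N^{-2},1]$ differ by factors of at least $b_k$, as required. ∎

*Proof of Corollary 5.* In the discrete case, $\pi_i=b^{-j_i}$ for $i\ge1$, where the positive integers $j_i$ have greatest common divisor one and $\sum_iK^{-j_i}=1$. Let $g_n$ be the number of words of probability $\pi_0b^{-n}$. Then
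$$\sum_{n\ge0}g_nK^{-n}\zeta^n=\Big(1-\sum_iK^{-j_i}\zeta^{j_i}\Big)^{-1}.$$
The only pole of this rational function in $|\zeta|\le1$ is a simple pole at $1$. Hence
$$g_0+\dots+g_n=gK^n\,[1+O(\vartheta^n)]$$
for some $g>0$ and $\vartheta<1$. For $\pi_0b^{-n-1}<x\le\pi_0b^{-n}$, this sum equals $\nu(x)$, while $x^\beta K^n\in(\pi_0^\beta/K,\ \pi_0^\beta]$. So Eq. (2) holds with $A=g\pi_0^\beta/K$, and $z$ is a staircase. For equiprobable letters, all $j_i$ equal one and $K=k$.

In the other case, exact power asymptotics are known [15]. We recall a short argument. The function $V(t)=e^{-\beta t}\nu(\pi_0e^{-t})$ vanishes for $t<0$ and satisfies
$$V(t)=e^{-\beta t}+\sum_{i\ge1}\pi_i^\beta\,V(t+\ln\pi_i),\qquad t\ge0.$$
The key renewal theorem [16] states that the locally bounded solution of a renewal equation, with a non-arithmetic step distribution and a directly Riemann integrable forcing term, converges to the integral of the forcing term divided by the mean step. Thus $V(t)$ has a positive limit. It follows that $z_r\sim Cr^{-\gamma}$, and Corollary 4 applies. ∎
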